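# Dense Rows Make Encoder Blind Combinatorial Compressed Sensing Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murray and Tanner showed that sparse, dissociated codes can be recovered efficiently from their measurements under an unknown binary expander, using an encoder designed to have few ones in each row. Row weights play no part when the encoder is known. We determine how far this extra condition can be relaxed.

Statistically it is unnecessary: every sufficiently good expander can be recovered from $O(\log n)$ measurement vectors. Computationally it is essential. With a constant number of dense rows, blind decoding is NP-hard under randomised reductions. This holds for arbitrarily good expansion, uniformly random supports and any polynomial number of samples, and even if one only asks for the largest magnitude in each code to within 25%. If random subset sum of density $1/2$ requires exponential time, then the cost of blind decoding at row weight $w$ is $2^{\Theta(w)}$ up to polynomial factors, so polynomial time ends exactly at $w=\Theta(\log n)$. We also give a conditional lower bound for independent, uniformly distributed coefficients.

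## 1 Introduction

Combinatorial compressed sensing recovers a $k$-sparse code $x\in\mathbb R^n$ from $y=Ax$, where the encoder $A$ is sparse and binary. If $A$ is known and is the adjacency matrix of a good expander, simple peeling algorithms succeed, and nothing else about $A$ is needed [2, 3, 4].

Murray and Tanner [1] introduced the version in which $A$ is withheld. The decoder sees $Y=AX$, where the $N$ columns of $X$ have random supports and distinct subset sums, and it must find both factors. Their polynomial time algorithm D-EBF needs $O(\log^2 n)$ samples when $k/n$ is constant. The guarantee does not cover all expanders. D-EBF learns a one of $A$ by seeing it alone in its row, which is unlikely in a dense row, so they construct a special random encoder with bounded row weights. We ask whether a better decoder could do without this restriction.

The following picture suggests the answer. Once the values in a code are known, each measurement is a subset sum of them, and the subset is part of a row of $A$. Distinctness of subset sums makes this subset unique, so a dense row hides no information. It need not make the subset easy to find. Turning this into a lower bound requires three things:

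- hard subset sum instances in which *all* sums are distinct;
- a way to generate arbitrarily many samples with random supports, none of which helps the decoder;
- a way to hide part of the codes, and not only part of the encoder.

Sections 1.1 and 1.2 fix the model, Section 1.3 states the result and Section 1.4 discusses earlier work. Section 2 presents a decoder for arbitrary expanders, and Section 3 constructs the hard instances. The main theorem is proved in Section 4, and the supporting lemmas in the appendices.

### 1.1 Expander graphs and dissociated vectors

Let $A\in\{0,1\}^{m\times n}$ have $d$ ones per column. An *edge* is a pair $(j,l)$ with $A_{jl}=1$. For a set $U$ of columns, $\mathcal N(U)$ denotes the rows meeting $U$, and $\mathcal N_1(U)$ the rows meeting exactly one member of $U$. We write $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$ if $|\mathcal N(U)|>(1-\epsilon)d|U|$ whenever $1\le |U|\le k$. Counting edges gives, for every $U$,
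$$|\mathcal N_1(U)|\ge 2|\mathcal N(U)|-d|U|. \tag{1}$$
If $\epsilon\le 1/6$ and $k\ge2$, expansion of pairs gives
$$|\mathcal N(l)\cap\mathcal N(l')|<d/3\qquad (l\ne l'). \tag{2}$$
The next fact is standard. A proof is included in Appendix A.

**Lemma 1.1 (Random expanders).** *Let $\epsilon,\beta\in(0,1)$ and $\epsilon d\ge2$, and let $\alpha>0$ be sufficiently small. If $m\ge\beta n$, a matrix with independent, uniformly random columns of weight $d$ lies in $\mathcal E^{m\times n}_{\lceil\alpha n\rceil,\epsilon,d}$ and has row weights $O(\log n)$, with probability $1-o(1)$.*

A vector is *ternary* if its entries lie in $\{0,\pm1\}$. A vector $x$ is *dissociated* if distinct subsets of its support have distinct sums. Equivalently, $t\cdot x\ne0$ for every nonzero ternary $t$ supported in $\operatorname{supp}(x)$.

### 1.2 Blind decoding at a given row weight

Throughout, $\alpha\in(0,1)$, $\epsilon\le1/6$ and $d$ are constants, $k=\lceil\alpha n\rceil$ and $m=O(n)$, as in [1]. We keep the codes of [1] and replace its particular encoder by a bound on the row weights.

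**Definition 1.2 (Decoders and norm estimators).** An *instance of row weight $w$* is a product $Y=AX$ with the following factors.

- $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$ is a fixed matrix with at most $w$ ones per row.
- $X$ has $N$ independent, dissociated integer columns, each supported on a uniformly random $k$-subset of $[n]$.

We consider randomised algorithms which choose a sample size $N=N(n)\to\infty$ and receive $Y$ and the parameters. They must succeed with probability at least $2/3$ for all large $n$, all such $A$ and all such laws of $X$. A *decoder* returns $(A,X)$ up to permutation. A *norm estimator* returns $\|x\|_\infty$, with relative error at most $1/4$, for every column $x$ of $X$. The algorithm has *cost* $\tau(n)$ if $N\le\tau(n)$ and it runs in time $\tau(n)\operatorname{poly}(n,L)$ when the entries have $L$ bits.

Every decoder gives a norm estimator. A column of $A$ is *active* in a sample if its index lies in the support $S$ of the code. Any $g$ fixed columns are all inactive with probability at most $(1-\alpha)^g$.

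The lower bounds need a supply of expanders. For them we assume a *base encoder*: a matrix $A_0$, samplable in polynomial time, which with probability $1-o(1)$ lies in $\mathcal E^{(m-2d)\times n}_{k,\epsilon-1/d,d}$ and has row weights $O(\log n)$. Lemma 1.1 provides one for every $\epsilon>0$ and every fixed ratio $m/n$, if $d\ge3/\epsilon$ and $\alpha$ is small. The encoder of [1] also qualifies whenever it has this expansion.

A *dissociated subset sum oracle* receives a dissociated list and a target, and returns the subset with that sum if there is one. In the *random subset sum* problem $\mathrm{RSS}(R,B)$, the vectors $c\in\{0,\dots,2^B-1\}^R$ and $s\in\{0,1\}^R$ are uniform and independent. One is given $c$ and $c\cdot s$ and must find a subset with this sum.

**Hypothesis S.** *There is $c_0>0$ such that no randomised algorithm solves $\mathrm{RSS}(R,2R)$ with probability at least $1/2$ in time $2^{c_0R}$ for all large $R$.*

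Random subset sum is a classical hardness assumption [11]. Lattice reduction solves it in polynomial time when $B$ is of order $R^2$ [10]. For $B=2R$, all algorithms known to us take exponential time.

### 1.3 Summary of contributions

Call a function $w(n)\le n$ *regular* if it is nondecreasing, computable in time $\operatorname{poly}(n)$, and satisfies $w(n+1)\le 2w(n)$.

**Theorem 1.3.** *In the setting of Section 1.2 the following hold.*

1. **Row weights are statistically irrelevant.** *There is $C=C(\alpha,d)$ such that, for large $n$, every $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$ and every $N\ge C\log n$, Algorithm 1 recovers $(A,X)$ with probability at least $1-1/n$. It runs in polynomial time given a dissociated subset sum oracle.*

2. **Light rows can be decoded.** *For every $w$ there is a decoder for row weight $w$ of cost $2^{O(w)}\log n$.*

3. **Dense rows are NP-hard.** *Fix $\gamma\in(0,1]$. A norm estimator of polynomial cost for row weight $n^\gamma$ exists if and only if $\mathrm{NP}=\mathrm{RP}$. If one exists for row weight $\log^a n$ for every constant $a$, then 3SAT on $q$ variables can be solved in randomised time $2^{O(q^\delta)}$ for every $\delta>0$.*

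4. **The exponential dependence is optimal.** *Under Hypothesis S there is $c_1>0$ such that, for every regular $w=\omega(\log n)$, no norm estimator for row weight $w$ has cost $2^{c_1w}$.*

5. **Independent coefficients do not restore polylogarithmic sample size.** *Let the nonzeros of $X$ be independent and uniform in $\{1,\dots,4^n\}$. Suppose a polynomial time algorithm recovers every $A\in\mathcal E^{m\times n}_{k,\epsilon,d}$ from $N(n)\le\operatorname{poly}(n)$ such samples with probability $2/3$. Then, with $n=R\lceil\log^2R\rceil$, $\mathrm{RSS}(R,2nN)$ can be solved with probability at least $1/2$ in time $n^{O(N)}$.*

We add some comments on the theorem.

- **The threshold.** Under Hypothesis S, Statements 2 and 4 show that polynomial time blind decoding extends to row weight $O(\log n)$ and to no regular function of larger order. Additional samples do not move this threshold.
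- **The price of blindness.** The hard instances are identifiable from $O(\log n)$ samples. They can be decoded by peeling as soon as $A$ is revealed. Their encoders differ from the base encoder by $2d$ added rows and $O(w)$ entries.
- **Independent coefficients.** Statements 3 and 4 use the freedom in [1] to choose arbitrary dissociated values. Statement 5 does not, and each of its codes is dissociated with probability at least $1-3^k4^{-n}$. For polylogarithmic $N$, its conclusion is a quasi-polynomial algorithm for random subset sum with $R\operatorname{polylog}R$ bits. The best methods known to us take time $\exp(R/\operatorname{polylog}R)$.
- **Scope.** By Statement 1, a lower bound without a complexity assumption would separate NP from RP. Statement 3 uses worst case assumptions, whereas the sharp threshold uses an average case one. The lower bounds concern decoders for all expanders of a given row weight, and are consistent with the guarantee of [1] for its own encoder.

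### 1.4 Related work

The model, the identification of values by their frequency, and the clustering of partial supports by overlap are taken from Murray and Tanner [1], who build on [3, 4]. Algorithm 1 adds a subset sum step to these ideas. The new part of its analysis is Lemma 2.2, which uses Harris' inequality [18] in place of a bound on the row weights. We know of no earlier guarantee covering all expanders. The only earlier lower bound we know for this model is the coupon collector bound [1, 5], which shows that Statement 1 has the optimal order.

General dictionary learning is NP-hard [6], but for worst case data, with no promise of expansion or random supports. Recovering a binary matrix from its product with a hidden vector is the hidden subset sum problem [7, 8]. That literature gives lattice attacks on random dense matrices.

Subset sum with all sums distinct goes back at least to Shamir [9]. It is a form of lattice decoding in $\ell_\infty$ within the unique decoding radius, and hardness results for such lattice problems have appeared recently [15, 16]. Our Lemma 3.3 belongs to that line of work. It uses local marginals as in [17] and the signed "super-assignments" of [13, 14], and like [15] it starts from uniquely satisfiable formulas [12]. We give a short direct proof of the binary form we need and claim no new hardness for lattice problems. The main new steps in the lower bounds are Lemmas 3.2 and 3.4, which turn one subset sum instance into an unlimited supply of samples with random supports.

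## 2 A decoder for arbitrary expanders

### 2.1 The algorithm

A *fragment* of column $l$ is a subset of $\mathcal N(l)$ of size at least $2d/3$. By (2), two fragments belong to the same column exactly when they share at least $d/3$ rows. We then say that they *match*. The decoder keeps a dictionary of fragments, which is initially empty.

**Algorithm 1: PEEL-AND-RESOLVE.** Sweep through the columns $y$ of $Y$, applying the following steps to each, until a whole sweep leaves the dictionary unchanged.

1. **Peel.** Set $r=y$ and start an empty list. While some unlisted value $v\ne0$ occurs in $r$ at least $2d/3$ times, list $(v,W)$, where $W=\{j:r_j=v\}$. Each time, if $W$ matches a dictionary entry $P$, subtract $v\mathbf 1_P$ from $r$.
2. **Resolve.** For each row $j$, ask the oracle for a subset of the listed values with sum $y_j$. If there is one, add $j$ to the set $W$ of each value in it.
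3. **Merge.** Unite each $W$ with the dictionary entry it matches, or insert it if there is none.

Return the dictionary as $A$ and the lists of the last sweep as $X$.

### 2.2 Stuck sets

Let $E$ be a set of edges, regarded as known, and let $S\subseteq[n]$. Start with $U=S$. A row $j\in\mathcal N(u)$ is *clear* for $u\in U$ if every other $l\in S$ meeting row $j$ satisfies $l\notin U$ and $(j,l)\in E$. Repeatedly delete from $U$ a column with at least $2d/3$ clear rows. Deletions keep clear rows clear, so the final set $U_E(S)$ does not depend on the order. We call it the *stuck set*. Induction along the deletions gives
$$U_E(S)\subseteq U_{E'}(S')\quad\text{whenever } S\subseteq S',\ E'\subseteq E. \tag{3}$$

**Lemma 2.1 (Accuracy of Algorithm 1).** *Every listed pair consists of an active value $x_l$ and a fragment of column $l$. The dictionary holds at most one fragment per column. If a sample with support $S$ is processed while the dictionary holds the edges $E$, then:*

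1. *every $l\in S\setminus U_E(S)$ is listed;*
2. *if $j\notin\mathcal N(U_E(S))$, all edges $(j,l)$ with $l\in S$ are in the dictionary afterwards;*
3. *if $E$ contains all edges, then $U_E(S)=\emptyset$.*

A particular dense row may meet the stuck set in almost every sample. The next lemma shows that this cannot block all unknown edges at once.

**Lemma 2.2 (Some unknown edge is often exposed).** *There is $\eta=\eta(\alpha,d)>0$ such that the following holds for large $n$. For every $A\in\mathcal E^{m\times n}_{k,1/6,d}$ and every proper subset $E$ of its edges, there is an edge $(j,l)\notin E$ such that a uniform $k$-subset $S$ satisfies*
$$\mathbb P\big(l\in S,\ j\notin\mathcal N(U_E(S))\big)\ge\alpha\eta/2 .$$

Both lemmas are proved in Appendix A.

## 3 Hiding a subset sum instance in an expander

### 3.1 From a linear system to a stream of samples

Let $M$ be an integer matrix with $R$ columns. We know $b=Ms$ and wish to find $s\in\{0,1\}^R$. Call $J\subseteq[R]$ *good* if the only real vector $u\in\ker M$ with $u_i\in\{0,\pm1\}$ for all $i\in J$ is $u=0$.

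**Lemma 3.1 (Dissociated vectors in a subspace).** *Suppose no nonzero ternary vector is orthogonal to all of the integer vectors $v_0,\dots,v_g$. If $Q>\max_p\|v_p\|_1$ is an integer, then $x=\sum_pQ^pv_p$ is dissociated and has full support.*

Fix an integer $T$ with $dRT+2\le n$. We build the encoder $A(s)$ from the base encoder $A_0$ in three steps.

- Add $2d$ rows, labelled $(j,0)$ and $(j,1)$ for $j\in[d]$.
- Choose two *marker* columns $p_0,p_1$. Replace column $p_a$ by the indicator vector of $\{(j,a):j\in[d]\}$.
- Choose disjoint *classes* $C_{j,i}$ of $T$ further columns each, for $j\in[d]$ and $i\in[R]$. In each column of $C_{j,i}$, move the first one to row $(j,s_i)$.

The old rows of $A(s)$ do not depend on $s$. For a support $S$, put $J_j(S)=\{i:C_{j,i}\cap S\ne\emptyset\}$. Call $S$ *good* if every $J_j(S)$ is good.

**Lemma 3.2 (Embedding).** *Suppose a norm estimator for row weight $w=\omega(\log n)$ has cost $\tau$ and uses $N$ samples. Suppose also that $b=Ms$ for a binary $s$, that $dRT+2\le w\le n$, and that a uniform $k$-subset fails to be good with probability at most $1/(20N)$. Then $s$ can be computed from $(M,b)$ in time $\tau\cdot\operatorname{poly}(n,\operatorname{size}(M,b))$, with probability $1-o(1)$ as $R\to\infty$.*

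### 3.2 Two families of hard systems

**Lemma 3.3 (Systems from uniquely satisfiable formulas).** *From a 3CNF formula on $q\ge4$ variables one can construct in polynomial time a system $(M,b)$ with $R=\Theta(q^4)$ columns and the following property. If the formula has exactly one satisfying assignment, then $[R]$ is good, and $Ms=b$ has a binary solution from which that assignment can be read.*

Applying Lemma 3.1 to the rows of $M$ shows that dissociated subset sum is NP-hard under randomised reductions.

If only $[R]$ is good, every sample must meet every class. This forces $T$ to grow and wastes row weight. For the sharp threshold we need constant $T$, and hence a system that tolerates a constant fraction of missing classes. We obtain it by adding checks whose values can be enumerated cheaply.

**Lemma 3.4 (Systems that tolerate erasures).** *For every $\delta>0$ there are $\xi>0$ and a random binary matrix $H$ with $R$ columns, samplable in polynomial time, such that for large $R$:*

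1. *all vectors $Hs$ with $s\in\{0,1\}^R$ lie in an explicit list of size at most $2^{\delta R}$;*
2. *if $c$ is uniform in $\{0,\dots,4^R-1\}^R$ and $M$ is $H$ with the row $c$ appended, then with probability $1-o(1)$ every $J$ with $|J|\ge(1-\xi)R$ is good.*

The lemmas of this section are proved in Appendix B.

## 4 Proof of Theorem 1.3

In each reduction, subroutines are stopped at their time bounds and proposed solutions are checked. Runs on invalid inputs are therefore harmless.

**Statement 1.** Fix $A$. Applying Lemma 2.2 repeatedly, order its edges as $e_t=(j_t,l_t)$, $t\in[dn]$, so that with $E_t=\{e_1,\dots,e_t\}$ each event
$$\Lambda_t=\{l_t\in S,\ j_t\notin\mathcal N(U_{E_{t-1}}(S))\}$$
has probability at least $\alpha\eta/2$. This ordering does not depend on the samples. Hence every $\Lambda_t$ occurs in some sample, except with probability $dn(1-\alpha\eta/2)^N$. This is at most $1/n$ if $N\ge C\log n$.

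Every sweep but the last adds an edge, so there are at most $dn+1$ sweeps. Let $E$ be the edge set held during the last one, and suppose $e_t$ is the first edge outside $E$. By (3), a sample in which $\Lambda_t$ occurs has $l_t\in S$ and $j_t\notin\mathcal N(U_E(S))$. By Lemma 2.1 the last sweep then adds $e_t$, a contradiction. So $E$ contains all edges, and the last sweep lists every nonzero of $X$ together with its column.

**Statement 2.** If $dw>(1-\alpha)n/2$, use Statement 1 and implement the oracle by trying all $2^k=2^{O(w)}$ subsets.

Otherwise omit the Resolve step. A column $l$ shares a row with $g\le dw$ others. The probability that it is active while they are all inactive is
$$\frac kn\prod_{i=0}^{g-1}\frac{n-k-i}{n-1-i}\ \ge\ \alpha\Big(\frac{1-\alpha}2\Big)^{dw}.$$
In such a sample, Peel lists $(x_l,\mathcal N(l))$. With $N=2^{O(w)}\log n$ this happens for every $l$ with probability at least $1-1/n$. The first sweep then recovers $A$. The second recovers $X$ by parts 1 and 3 of Lemma 2.1, which do not use Resolve.

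**Statement 3.** If $\mathrm{NP}=\mathrm{RP}$, the oracle can be implemented in randomised polynomial time with negligible error, and Statement 1 gives a decoder.

For the converse we use the theorem of Valiant and Vazirani [12]. It gives a randomised polynomial time map on 3CNF formulas which preserves unsatisfiability, and which makes a satisfiable formula uniquely satisfiable with inverse polynomial probability. It therefore suffices to find the solution of a uniquely satisfiable formula on $q$ variables.

Take $(M,b)$ from Lemma 3.3, set $T=q$, and choose $n=\operatorname{poly}(q)$ with $n^\gamma\ge dRT+2$. A support meeting every class is good. So a support is bad with probability at most $dR(1-\alpha)^q$, which is below $1/(20N)$ for large $q$. Lemma 3.2 now finds the assignment in polynomial time.

For the second claim, let $\delta\in(0,1)$ and take $n=2^{\lceil q^\delta\rceil}$ and $a=6/\delta$. Then $\log^an\ge dRT+2$ for large $q$, and $N=2^{O(q^\delta)}$. The same argument applies and takes time $2^{O(q^\delta)}$. Since $\delta$ is arbitrary, the polynomial blow-up in [12] does not matter.

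**Statement 4.** Let $\delta=\min(c_0/3,1)$ and take $\xi$ and $H$ from Lemma 3.4. Fix an integer $T$ with $(1-\alpha)^{\xi T}\le1/8$. Put $C_1=dT+2$ and $c_1=\delta/(2C_1)$, and suppose a norm estimator has cost $2^{c_1w}$.

Given an instance $(c,c\cdot s)$ of $\mathrm{RSS}(R,2R)$ with $R$ large, let $n$ be least with $w(n)\ge C_1R$. Regularity gives $w(n)\le 2C_1R$, so $N\le\tau\le2^{\delta R}$. Since $w=\omega(\log n)$, we have $n=2^{o(R)}$.

Form $M$ as in Lemma 3.4 and assume its second conclusion. A bad support misses more than $\xi R$ of the classes $C_{j,i}$ for some $j$. This has probability at most
$$d\,2^R(1-\alpha)^{\xi RT}\le d\,4^{-R}\le 1/(20N).$$
Run the algorithm of Lemma 3.2 once for each candidate value of $Hs$. The correct candidate yields $s$ with probability $1-o(1)$. The total time is $2^{2\delta R+o(R)}$, which contradicts Hypothesis S.

**Statement 5.** Put $Q=4^n$ and $T=\lceil\log^2R\rceil$, and split the columns of $A_0$ into classes $C_1,\dots,C_R$ of size $T$. Add two rows labelled $0$ and $1$, and $2d-2$ zero rows. In each column of $C_i$, move the first one to row $s_i$. Any $g$ columns lose at most $g$ old neighbours, so with probability $1-o(1)$ the result $A$ lies in $\mathcal E^{m\times n}_{k,\epsilon,d}$. By (2) its columns have distinct old parts, so recovering $A$ up to permutation reveals $s$.

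Write the given weights as $c_i=\sum_{p<N}c_{i,p}Q^p$. The digits $c_{i,p}$ are independent and uniform. Draw $N$ supports. Each of them meets every class, except with probability $NR(1-\alpha)^T=o(1)$. In sample $p$, draw the active values uniformly, subject to the sum $z_{i,p}$ over $C_i$ being congruent to $c_{i,p}$ modulo $Q$ for every $i$. Unconditioned class sums are independent and uniform modulo $Q$, so the values have exactly the required law.

All old rows of $Y$ can be computed, and row $0$ is determined by row $1$. The entry of sample $p$ in row $1$ is $\sum_is_iz_{i,p}\in[0,nQ]$. Modulo $Q$, it equals digit $p$ of $c\cdot s$ minus a carry in $\{0,\dots,R\}$. This leaves at most $(n+1)^2$ candidates per sample. Running the algorithm on all $(n+1)^{2N}$ candidates for $Y$ finds $s$ with probability at least $2/3-o(1)$. $\square$

## 5 Concluding remarks and open questions

Expansion alone makes the encoder and the codes identifiable, but it does not make them efficiently recoverable. Under Hypothesis S, the row weight restriction in [1] can be relaxed to $O(\log n)$ and no further. Three questions remain.

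- **A worst case basis for the threshold.** Can Hypothesis S be replaced by exponential hardness of worst case subset sum?
- **Polylogarithmic sample size.** Statement 2 uses polylogarithmically many samples only for $w=O(\log\log n)$. Is this possible in polynomial time up to $w=O(\log n)$?
- **Independent coefficients.** How many samples does a polynomial time decoder need in the setting of Statement 5?

## Appendix A: Expanders and the decoder

**Proof of Lemma 1.1.** Take $\alpha$ small enough that $dk\le m$. Expose the $dg$ ones of $g\le k$ columns in turn. Each lands in an occupied row with conditional probability at most $dg/m$. Expansion fails only if this happens at least $\epsilon dg\ge2g$ times. The failure probability is therefore at most
$$\sum_{g\le k}(en/g)^g\,2^{dg}(dg/m)^{2g}\le\sum_{g\le k}(C'g/n)^g,\qquad C'=e2^dd^2/\beta^2.$$
This is $o(1)$ if $C'\alpha<1/2$. Row weights are binomial with bounded mean, so a Chernoff bound finishes the proof. $\square$

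**Proof of Lemma 2.1.** We show inductively that $r_j$ is the sum of $x_l$ over those active columns in row $j$ which have not been subtracted there. Given this, dissociation implies that equal entries of $r$ come from equal sets of columns. By (2), a nonempty set occurring in at least $2d/3$ rows is a single column $l$. So $v=x_l$, the set $W$ is a fragment of $l$, and $W$ can match only a fragment of $l$. Each value is listed and subtracted at most once, so the description of $r$ is preserved.

Again by dissociation, $y_j$ is a subset sum of the listed values exactly when all active columns in row $j$ are listed. The subset then consists of those columns. Hence Resolve and Merge add only true edges, and keep at most one fragment per column.

For part 1, suppose that $u$ is the first column in the deletion order which is unlisted when Peel stops. In each row that was clear for $u$ at its deletion, all other active columns have been subtracted. So $x_u$ occurs at least $2d/3$ times in $r$. It differs from all listed values, so Peel could not have stopped. Part 2 follows from part 1 and the description of Resolve.

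For part 3, a nonempty stuck set $U$ has $|\mathcal N_1(U)|>2d|U|/3$ by (1). Some $u\in U$ then has more than $2d/3$ clear rows, a contradiction. $\square$

**Proof of Lemma 2.2.** Harris' inequality [18] states that, under a product measure, two decreasing events are positively correlated, while an increasing and a decreasing event are negatively correlated. To apply it we pass to a product measure.

Put $\zeta=1/(10d)$ and fix $p$ with $\alpha<p<\min(1,(1+\zeta)\alpha)$. Let $S'$ contain each column independently with probability $p$, and write $U=U_E(S')$. Except with probability $e^{-\Omega(n)}$,
$$k\le|S'|\le(1+\zeta)k. \tag{4}$$
Choose an integer $K$ with $(1-p)^K\le1/(24d)$, and set $\eta=(1-p)/(24dK)$.

It suffices to find an edge $(j,l)\notin E$ with $\mathbb P(j\notin\mathcal N(U)\mid l\in S')\ge\eta$. Indeed, conditionally on containing $l$, the sets $S$ and $S'$ can be coupled so that $S\subseteq S'$ whenever $|S'|\ge k$. The lemma then follows from (3). Suppose instead that
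$$\mathbb P(j\notin\mathcal N(U)\mid l\in S')<\eta\quad\text{for every edge }(j,l)\notin E. \tag{5}$$

For an arbitrary edge $(j,u)$ define two events.

- $G_{j,u}$: no column of row $j$ other than $u$ lies in $U$.
- $D_{j,u}$: there is an edge $(j,l)\notin E$ with $l\in S'\setminus\{u\}$.

Let $Z$ count the edges $(j,u)$ for which $u\in U$ and both events hold. We bound $\mathbb EZ$ from both sides.

*Upper bound.* By (3), $\{u\in U\}$ is increasing and $G=G_{j,u}$ is decreasing. Let $(j,l)\notin E$ be an edge with $l\ne u$. Together, $G$ and $u\notin S'$ imply $j\notin\mathcal N(U)$. Harris' inequality, applied conditionally on $l\in S'$, and (5) therefore give $(1-p)\,\mathbb P(G\mid l\in S')<\eta$. A second conditional application gives
$$\mathbb P(u\in U,\ G,\ l\in S')\le\frac{\eta}{1-p}\,\mathbb P(u\in U).$$
If there are at most $K$ such $l$, sum this over all of them. Otherwise sum it over $K$ of them. The event that $u\in U$ while none of these $K$ lies in $S'$ has probability at most $(1-p)^K\,\mathbb P(u\in U)$, again by Harris' inequality. In both cases
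$$\mathbb P(u\in U,\ G_{j,u},\ D_{j,u})\le\Big(\frac{K\eta}{1-p}+(1-p)^K\Big)\mathbb P(u\in U)\le\frac{\mathbb P(u\in U)}{12d}.$$
Summing over all edges gives $\mathbb EZ\le\mathbb E|U|/12$.

*Lower bound.* Assume (4). Expansion of a subset of $U$ of size $\min(|U|,k)$ gives $|\mathcal N(U)|\ge\frac56(1-\zeta)d|U|$. By (1),
$$|\mathcal N_1(U)|\ge(2d/3-1/6)|U|.$$
The left side counts the edges $(j,u)$ with $u\in U$ for which $G_{j,u}$ holds. If $D_{j,u}$ fails for such an edge, then $j$ is clear for $u$. A stuck column has fewer than $2d/3$ clear rows, hence at most $2d/3-1/3$. Thus $Z\ge|U|/6$ under (4), and so $\mathbb EZ\ge\mathbb E|U|/6-ne^{-\Omega(n)}$.

The two bounds give $\mathbb E|U|=o(1)$, uniformly in $A$ and $E$. Every edge then satisfies $\mathbb P(j\notin\mathcal N(U)\mid l\in S')\ge1-\mathbb E|U|/p=1-o(1)$. Since some edge lies outside $E$, this contradicts (5). $\square$

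## Appendix B: The hard instances

**Proof of Lemma 3.1.** Let $t\ne0$ be ternary, and let $p$ be least with $t\cdot v_p\neq0$. Since $|t\cdot v_p|<Q$, the number $t\cdot x$ is nonzero modulo $Q^{p+1}$. $\square$

**Proof of Lemma 3.2.**

*The encoder is valid.* Sample $A_0$ once and assume it has the properties in Section 1.2. Take a nonempty set of at most $k$ columns, consisting of $g'$ markers and $g$ other columns. The markers have $dg'$ neighbours among the new rows. If $g\ge1$, the others have more than $(1-\epsilon+1/d)dg-g=(1-\epsilon)dg$ neighbours among the old rows. Hence $A(s)\in\mathcal E^{m\times n}_{k,\epsilon,d}$. New rows have weight at most $RT+1\le w$, and old rows have weight $O(\log n)$, which is at most $w$ for large $n$.

*A dissociated code with computable measurements.* Let $S$ be a good support. For $x\in\mathbb R^S$ define the class sums $z^j(x)\in\mathbb R^R$ by $z^j(x)_i=\sum_{l\in C_{j,i}\cap S}x_l$. Put
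$$\mathcal L=\{x\in\mathbb R^S:\ z^j(x)\perp\ker M\ \text{ for all } j\in[d]\}.$$
A vector $t\in\mathcal L^\perp$ is a linear combination of the defining equations. So there are $u^1,\dots,u^d\in\ker M$ such that $t$ equals $u^j_i$ on $C_{j,i}\cap S$ and vanishes outside the classes. If $t$ is ternary, then each $u^j$ is ternary on the good set $J_j(S)$, and so $t=0$. Lemma 3.1, applied to an integer basis of $\mathcal L$, gives in polynomial time a dissociated integer vector $x'\in\mathcal L$ with support $S$. Its construction does not use $s$.

Each $z^j(x')$ lies in the row space of $M$. Solving $z^j(x')=M^T\lambda^j$ gives $z^j(x')\cdot s=\lambda^j\cdot b$. The new entries of $A(s)x'$ are therefore
$$x'_{p_1}+\lambda^j\cdot b\ \text{ in row }(j,1),\qquad x'_{p_0}+z^j(x')\cdot\mathbf 1-\lambda^j\cdot b\ \text{ in row }(j,0).$$
Thus all of $A(s)x'$ can be computed from $(M,b)$.

*Planting one bit in the norm.* Fix $i\in[R]$, and fix a column $l_j\in C_{j,i}$ for each $j$. Call $S$ *informative* if it contains $p_0,p_1,l_1,\dots,l_d$. This has probability $\alpha^{d+2}+o(1)$. With $e_l$ denoting the standard basis vectors, put
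$$x''=\sum_{j=1}^de_{l_j}+(1+s_i)e_{p_0}-s_ie_{p_1}.$$
The vector $A(s)x''$ equals $(1-s_i)+(1+s_i)=2$ in row $(j,0)$ and $s_i-s_i=0$ in row $(j,1)$. The markers meet no old row. Hence $A(s)x''$ does not depend on $s$, although $\|x''\|_\infty=1+s_i$.

Define a law $\mu_i$ on codes by drawing $S$ uniformly and setting:

- $x=x'+\Gamma x''$ with $\Gamma=100\|x'\|_1$, if $S$ is good and informative;
- $x=x'$, if $S$ is good and not informative;
- $x$ equal to distinct powers of two on $S$, if $S$ is not good.

In the first case, every nonzero ternary $t$ on $S$ has $t\cdot x\equiv t\cdot x'\not\equiv0\pmod\Gamma$. So $x$ is always dissociated with support $S$, and $\mu_i$ is allowed by Definition 1.2. In the first case we also have $\big|\|x\|_\infty-(1+s_i)\Gamma\big|\le\Gamma/100$. An estimate with relative error $1/4$ is then below $1.4\,\Gamma$ if $s_i=0$, and above it if $s_i=1$.

*The reduction.* Draw $N$ supports and compute their measurements as though all were good. With probability at least $19/20$ they are, and the result then coincides with $N$ true samples from $A(s)$ and $\mu_i$. Since $N\to\infty$, some support is informative with probability $1-o(1)$. The norm estimate for the first such sample gives $s_i$ with probability at least $2/3-1/20-o(1)>3/5$. A majority vote over $R$ independent runs for each $i$ gives all of $s$, except with probability $Re^{-\Omega(R)}$. $\square$

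**Proof of Lemma 3.3.** Introduce an unknown $s_{V,F}$ for every set $V$ of four variables and every $F\subseteq\{0,1\}^V$. The equations are as follows.

1. $s_{V,F}=\sum_{a\in F}s_{V,\{a\}}$ and $s_{V,\{0,1\}^V}=1$.
2. $s_{V,\{a\}}=0$ if $a$ violates a clause whose variables lie in $V$.
3. $s_{V,F}=s_{V',F'}$ if $F$ and $F'$ define the same subset of $\{0,1\}^q$.

A satisfying assignment $\sigma$ gives the binary solution $s_{V,F}=\mathbf 1[\sigma|_V\in F]$, from which $\sigma$ can be read.

Suppose $u\ne0$ is a ternary solution of the homogeneous system. Each $u_V$ is a signed measure of total mass zero which gives every event mass $0$ or $\pm1$. In particular its positive atoms have total mass at most one, and likewise its negative atoms. So $u_V$ is either zero or a difference $\delta_a-\delta_{a'}$ of distinct point masses.

Take $V$ with $u_V\ne0$ and a variable $z$ on which the two points differ. Replacing $u$ by $-u$ if necessary, the event $\{z=1\}$ has mass $1$. By equation 3 it has mass $1$ in every $V\ni z$. So every such $V$ has $u_V=\delta_{a^V}-\delta_{\tilde a^V}$, with $a^V_z=1$ and $\tilde a^V_z=0$.

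For another variable $v\in V$, the bit $a^V_v$ is the mass of $\{z=1,v=1\}$, and $\tilde a^V_v$ is minus the mass of $\{z=0,v=1\}$. By equation 3 neither depends on $V$. The local points therefore combine into two distinct assignments $a,\tilde a\in\{0,1\}^q$. Every clause lies in some $V\ni z$, so by equation 2 both assignments satisfy the formula. This contradicts uniqueness. $\square$

**Proof of Lemma 3.4.** Let $H$ have $h=\lceil\beta R\rceil$ rows and independent uniform columns of weight $4$. For binary $s$, the vector $Hs$ has nonnegative integer entries with sum at most $4R$. There are $\binom{4R+h}{h}$ such vectors, which is at most $2^{\delta R}$ if $\beta$ is small. This proves part 1.

By Lemma 1.1 there is $\xi\in(0,1/20]$ such that $H\in\mathcal E^{h\times R}_{\lceil\xi R\rceil,1/2,4}$ with probability $1-o(1)$. Fix such an $H$. By (1), every nonempty set of at most $\xi R$ columns has a row meeting exactly one of them. So $\ker H$ contains no nonzero vector with at most $\xi R$ nonzeros.

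It follows that a vector of $\ker H$ which is ternary outside a set $I$ with $|I|\le\xi R$ is determined by $I$ and by its entries outside $I$. There are at most $2^{0.29R}$ such sets $I$, and hence at most $2^{0.29R}3^R$ such vectors. Each nonzero one is orthogonal to $c$ with probability at most $4^{-R}$. Since $2^{0.29}\cdot3<4$, with probability $1-o(1)$ none of them lies in $\ker M$. This proves part 2. $\square$
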